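\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\Hhat}{\hat{H}}
\newcommand{\Khat}{\hat{K}}
\newcommand{\norm}[1]{\|#1\|}

\title{\LARGE\bf A Short Proof of Almost Sure Performance Guarantees
for Safe Linear-Quadratic Dual Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Mo proposed a dual control scheme for unknown linear systems that
combines a switching safeguard with cross-correlation estimates of the Markov
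parameters. They stated that it is safe and that, almost surely, it attains
inference error $\O(T^{-1/4+\epsilon})$ and suboptimality gap
$\O(T^{-1/2+\epsilon})$. This paper gives a short, self-contained analysis, in
which a deterministic dwell-time estimate and a completion of squares do the
work of ten of the original lemmas. Safety, and the passage from the inference
rate to the performance rate, are proved for all exploration exponents
$\beta\in(0,1/2)$. The original proof of the inference rate contains a false
step, which we replace. We obtain the stated rates for all $\beta\in(0,1/2)$
when the gain is updated as in the original experiments, or at every step with
a delay of $n+p-1$ steps, where $n$ and $p$ are the state and input
dimensions. For undelayed updates at every step, as in the original
pseudocode, we obtain them only for $\beta<1/(2(n+p))$ and leave the remaining
range open.
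\end{abstract}

\section{Introduction}

Linear-Quadratic Regulation (LQR) with unknown dynamics is the basic test case
for controllers that must learn while they act. Certainty equivalence with
decaying exploration noise attains the optimal rates for this
problem~\cite{mania,simchowitz}, but those guarantees allow a fixed probability
of failure. Lu and Mo~\cite{lumo} proposed to remove the failure event by
suspending the learned feedback for a while whenever the state or the gain is
large. They stated three theorems: every policy used has finite cost, the
parameter estimates converge almost surely at a polynomial rate, and so does
the cost of the current policy.

Most of their proof concerns the switched closed loop. It subsamples the
trajectory, derives recursions for second and fourth moments, proves a tail
bound by a union over all past noise terms, and compares the trajectory with
that of a linear controller. Later treatments of the
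safeguard~\cite{lumo22a,lumo22b} take the same route. This suggests a question:

\begin{quote}
\centering
How much must one know about the switched closed loop to obtain the almost
sure rates?
\end{quote}

Two deterministic facts are enough. The feedback input is always bounded,
which gives safety because the plant is stable. Once the gain is nearly
optimal, products of closed-loop matrices decay geometrically no matter when
the safeguard is triggered. The suboptimality gap can then be read off from a
single identity.

The main contributions are the following:
\begin{enumerate}
\item We prove safety, and deduce the performance rate from the inference
rate, without subsampling, moment recursions, comparison trajectories or
perturbed Lyapunov equations. Inequality~\eqref{eq:bounded} and
Lemmas~\ref{lem:dwell} and~\ref{lem:cost} below replace Lemmas 3--10, 12
and 13 of~\cite{lumo}.
\item We show that the proof of the inference rate in~\cite{lumo} relies on a
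false claim, namely that a normalized correlation between the feedback and
earlier exploration noise tends to zero. It suffices that this correlation
grow more slowly than every power of time. We prove this under either of two
conditions, one on the update schedule and one on the exploration exponent.
\end{enumerate}

The result falls short of the statements in~\cite{lumo} in the following case.
If the gain is recomputed at every step without delay and
$1/(2(n+p))\le\beta<1/2$, a range that includes $\beta=1/4$, we do not prove
the inference rate. Our performance rate is then conditional on it. We know of
no valid proof for that case.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and the
scheme, and Section~\ref{sec:results} states the theorems.
Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{sec:proofs}, and Appendix~\ref{sec:gap} explains the false step.

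\section{Problem Formulation}\label{sec:problem}

The plant is
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb{R}^n,\quad u_k\in\mathbb{R}^p,
\]
where $x_0\sim\mathcal N(0,X_0)$ and the $w_k\sim\mathcal N(0,W)$ are mutually
independent. The pair $(A,B)$ is unknown and controllable, and the spectral
radius satisfies $\rho(A)<1$. We take $W\succ0$, as the analysis
in~\cite[Appendix A.1.2]{lumo} does. Given weights $Q,R\succ0$, the cost of a
policy $\pi$ is
\[
J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}
\E\big[x_t^\top Qx_t+u_t^\top Ru_t\big].
\]
We use the classical solution of the problem with known dynamics. For any
stabilizable pair $(A,B)$, the Riccati equation
\begin{equation}\label{eq:dare}
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA
\end{equation}
has exactly one positive definite solution $P^*$. The optimal cost is
$J^*=\Tr(WP^*)$, and the optimal gain is
\begin{equation}\label{eq:gain}
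K^*=-S^{-1}B^\top P^*A,\qquad S=R+B^\top P^*B.
\end{equation}

\begin{definition}[\cite{lumo}]
A learning process that uses policies $\pi_0,\pi_1,\ldots$ is bounded-cost
safe if $J^{\pi_k}<\infty$ for every $k$ and every realization of the noise.
\end{definition}

\section{Algorithm}\label{sec:algorithm}

We describe the scheme of~\cite{lumo}, making its update schedule explicit.
Throughout,
\[
m=n+p,\qquad 0<\beta<\tfrac12,\qquad \gamma=\tfrac12-\beta,\qquad
\sigma_k=(k+1)^{-\beta}.
\]

\subsection{Safe control policy}

The policy $\pi(k,K)$ has an integer counter $\xi$, initially zero. In state
$x$ it applies $u=\ut+\sigma_k\zeta$, where $\zeta\sim\mathcal N(0,I_p)$ is
drawn independently and $\ut$ is determined as follows:
\begin{enumerate}
\item If $\xi>0$, then $\ut=0$ and $\xi$ decreases by one.
\item If $\xi=0$ and $\max\{\norm K,\norm x\}\ge\log k$, then $\ut=0$ and
$\xi$ is set to $\lfloor\log k\rfloor$.
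\item Otherwise, $\ut=Kx$ and $\xi$ stays zero.
\end{enumerate}
A step is \emph{active} in the third case and \emph{idle} in the other two.
The second case is a \emph{trigger}, and it starts $\lfloor\log k\rfloor+1$
consecutive idle steps. In every case $\norm\ut\le\log^2k$.

At time $k\ge m$ the learner takes one step of $\pi_k=\pi(k,\Khat_k)$, carries
the counter forward, and records $\ut_k$ and $\zeta_k$. For $k<m$, the policy
$\pi_k$ has $\ut=0$ and leaves the counter at zero. The cost $J^{\pi_k}$
refers to a fresh run of the plant in which $k$ and $\Khat_k$ are held fixed.

\subsection{Parameter inference}

Let $H_\tau=A^\tau B$ and $H=(H_0,\ldots,H_{m-1})$. For $k\ge m$, the estimate
$\Hhat_k=(\Hhat_{k,0},\ldots,\Hhat_{k,m-1})$ is defined recursively in $\tau$ by
\begin{equation}\label{eq:estimator}
\Hhat_{k,\tau}=\frac1{k-\tau}\sum_{j=0}^{k-\tau-1}\sigma_j^{-1}
\Big[x_{j+\tau+1}-\sum_{t=0}^{\tau-1}\Hhat_{k,t}\ut_{j+\tau-t}\Big]\zeta_j^\top.
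\end{equation}

A tuple $h=(h_0,\ldots,h_{m-1})$ is turned into a gain by fitting a model to
$N$ virtual trajectories. Given inputs
$v_0,\ldots,v_{m-1}\in\mathbb{R}^{p\times N}$, put $\chi_0=0$,
$\chi_{i+1}=\sum_{t=0}^i h_tv_{i-t}$, and
\[
Z(h)=\begin{bmatrix}v_0&\cdots&v_{m-1}\\ \chi_0&\cdots&\chi_{m-1}\end{bmatrix},
\qquad
\begin{bmatrix}\hat B&\hat A\end{bmatrix}
=\begin{bmatrix}\chi_1&\cdots&\chi_m\end{bmatrix}Z(h)^\dagger.
\]
As allowed by~\cite[Remark 2]{lumo}, the virtual inputs are fixed and $Z(H)$
has full row rank. Let $\K(h)$ be the gain given
by~\eqref{eq:dare}--\eqref{eq:gain} for $(\hat A,\hat B)$, or zero if that pair
is not stabilizable.

The learner uses $\Khat_k=\K(\Hhat_{r(k)})$, with $\Khat_k=0$ if $r(k)<m$. The
\emph{schedule} $r$ is a deterministic nondecreasing integer sequence with
$r(k)\le k$ and $\liminf_k r(k)/k>0$. Three examples are of interest:
\begin{itemize}
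\item \emph{Immediate:} $r(k)=k$. This is \cite[Algorithm 1]{lumo}.
\item \emph{Geometric:} $r(k)$ is the last time of the form
$\lfloor10^{i/2}\rfloor$ not exceeding $k$. This is the implementation
in~\cite[Section 5]{lumo}.
\item \emph{Delayed:} $r(k)=k-m+1$.
\end{itemize}

\section{Main results}\label{sec:results}

The theorems are numbered as their counterparts in~\cite{lumo}.

\begin{theorem}\label{thm:safe}
For every schedule, the learning process is bounded-cost safe. In fact
$J^{\pi_k}\le C\log^4(k+2)$ for a deterministic constant $C$.
\end{theorem}

\begin{theorem}\label{thm:H}
Let $\mathcal J=\{j\ge0:r(j+m-1)>j\}$. Suppose that
\[
\text{\rm(a)}\quad \#\big(\mathcal J\cap[0,k)\big)=\O(k^{1-\beta}),
\qquad\text{or}\qquad
\text{\rm(b)}\quad \beta<\frac1{2m}.
\]
Then almost surely
\begin{equation}\label{eq:rateH}
\lim_{k\to\infty}\frac{\Hhat_{k,\tau}-H_\tau}{k^{-\gamma+\epsilon}}=0
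\qquad\text{for all $\epsilon>0$ and $0\le\tau<m$.}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:J}
For every schedule and every $\beta\in(0,1/2)$, each sample path that
satisfies~\eqref{eq:rateH} also satisfies
\begin{equation}\label{eq:rateJ}
\lim_{k\to\infty}\frac{J^{\pi_k}-J^*}{k^{-\min(2\beta,2\gamma)+\epsilon}}=0
\qquad\text{for all $\epsilon>0$.}
\end{equation}
In particular, \eqref{eq:rateJ} holds almost surely under {\rm(a)} or {\rm(b)}.
\end{theorem}

\begin{remark}
The count in {\rm(a)} is $\O(\log k)$ for the geometric schedule and zero for
the delayed one. Both are therefore covered for all $\beta\in(0,1/2)$, and
$\beta=1/4$ gives the rates $\O(k^{-1/4+\epsilon})$ and
$\O(k^{-1/2+\epsilon})$. The immediate schedule is covered only by {\rm(b)}.
\end{remark}

\section{Related Works}\label{sec:related}

The scheme, the notion of safety and the rates are due to Lu and
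Mo~\cite{lumo}. So is the error recursion~\eqref{eq:error}, with the martingale
treatment of its last term. That treatment builds on the work of Liu et
al.~\cite{liu} on online watermark design.

The closest analyses of the safeguard are~\cite{lumo22a,lumo22b}.
Like~\cite{lumo}, they use a Lyapunov function common to $A+BK$ and a high
power of the fallback matrix, and they apply it to a subsampled trajectory. We
apply the same idea to the matrix products themselves, as in the classical
dwell-time argument~\cite{morse}. In~\cite{lumo25}, Lu and Mo prove an almost
sure regret bound for a related controller based on least squares. That paper
does not treat the estimator~\eqref{eq:estimator}. We borrow two observations
from it: the closed loop is a stable system with a bounded input (see
also~\cite{lumo22b}), and the safeguard is triggered only finitely often once
the gain converges (see also~\cite{wang}).

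Completion of squares is a standard tool of stochastic control~\cite{astrom},
and the quadratic dependence of cost on estimation error is central
to~\cite{mania,simchowitz}. Smoothness of the Riccati solution is also
classical~\cite{delchamps}.

Our bound on the correlation between feedback and exploration uses Gaussian
regression, the idea behind Bussgang's theorem~\cite{bussgang}. The same
correlation appears in the closed-loop instrumental-variable analysis of
Al-Tawaha, Jin and Aljanaideh~\cite{altawaha}. There the excitation has
constant variance, and for nonlinear controllers the concentration of this
correlation is an assumption.

\section{Conclusion}\label{sec:conclusion}

The cost of the safeguarded controller is governed by a bound on its input and
a bound on products of closed-loop matrices. The delicate part of the scheme is
the estimator, because the feedback is correlated with the exploration noise.
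It remains to decide whether~\eqref{eq:rateH} holds for the immediate schedule
when $\beta\ge1/(2m)$.

\appendix
\section{Proof of main results}\label{sec:proofs}

\subsection{Preliminaries for proofs}

\subsubsection{Notations}

Constants $C$ depend only on $A,B,Q,R,W,X_0$ and may change from line to line.
Following~\cite{lumo}, $\C(\alpha)$ denotes a sequence that is almost surely
$\O(k^{\alpha+\epsilon})$ for every $\epsilon>0$. Let $\F_j$ be generated by
$x_0$ and by $w_i,\zeta_i$ for $i<j$. In the learning process,
$x_j,\Hhat_j,\Khat_j,\ut_j$ and the counter after step $j$ are
$\F_j$-measurable.

We write the closed loop as
\begin{equation}\label{eq:loop}
x_{t+1}=Ax_t+B\ut_t+d_t,\qquad d_t=w_t+\sigma B\zeta_t,
\end{equation}
where $\sigma=\sigma_t$ in the learning process and $\sigma=\sigma_k$ in a run
of the fixed policy $\pi_k$. In both cases
$\norm{d_t}\le\norm{w_t}+\norm{B\zeta_t}$.

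Let $|x|=(x^\top P^*x)^{1/2}$, and use $|\cdot|$ also for the induced matrix
norm. Completing the square with~\eqref{eq:dare}--\eqref{eq:gain} gives
\begin{equation}\label{eq:square}
x^\top Qx+u^\top Ru+|Ax+Bu|^2=|x|^2+(u-K^*x)^\top S(u-K^*x).
\end{equation}
Taking $u=K^*x$ and using $Q\succ0$ shows that $|A+BK^*|<1$.

\subsubsection{Properties of the switched closed loop}

\begin{lemma}\label{lem:dwell}
There are constants $\delta,\ell,C>0$ and $\lambda\in(0,1)$ with the following
property. Consider any sequence obeying~\eqref{eq:loop} from time $t_0$ on.
Suppose that each step is either idle, with $\ut_t=0$, or active, with
$\ut_t=K_tx_t$ and $\norm{K_t-K^*}\le\delta$. Suppose also that every maximal
run of idle steps that follows an active step has length at least $\ell$. Then
\[
\norm{x_t}\le C\Big(\lambda^{t-t_0}\norm{x_{t_0}}
+\sum_{i=t_0}^{t-1}\lambda^{t-1-i}\norm{d_i}\Big)\qquad(t\ge t_0).
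\]
\end{lemma}

\begin{proof}
Fix $\lambda$ with $\max\{|A+BK^*|,\rho(A)\}<\lambda<1$. Choose $\delta$ so that
$|A+BK|\le\lambda$ whenever $\norm{K-K^*}\le\delta$. Since
$\lambda^{-i}A^i\to0$, there are $c\ge1$ and $\ell$ such that
$|A^i|\le c\lambda^i$ for all $i$, and $|A^i|\le\lambda^i$ for $i\ge\ell$.

Write $x_{t+1}=F_tx_t+d_t$, where $F_t$ is $A$ or $A+BK_t$. In a product
$F_{t-1}\cdots F_i$, group consecutive idle factors into powers of $A$. Only a
group at one of the two ends can be shorter than $\ell$. Hence
$|F_{t-1}\cdots F_i|\le c^2\lambda^{t-i}$. Unrolling the recursion and using the
equivalence of norms gives the claim.
\end{proof}

\begin{lemma}\label{lem:cost}
There is $k_0$ such that, for all $k\ge k_0$ and $\norm{K-K^*}\le\delta$,
\[
0\le J^{\pi(k,K)}-J^*\le C\big(\norm{K-K^*}^2+k^{-2\beta}\big).
\]
\end{lemma}

\begin{proof}
Take $\log k_0>\max\{\ell,\norm{K^*}+\delta\}$ and consider a run of
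$\pi(k,K)$. Put $d_{-1}=x_0$. Lemma~\ref{lem:dwell} gives a constant $b$ with
\[
3\norm{x_t}\le\sum_{i=0}^t(1-\lambda)\lambda^i\,b\norm{d_{t-1-i}}.
\]
The weights $(1-\lambda)\lambda^i$ sum to less than one. Give the remaining
weight to the value zero and apply Jensen's inequality. Norms of Gaussian
vectors have all exponential moments, so
\[
\E e^{3\norm{x_t}}\le\sup_{i\ge-1}\E e^{b\norm{d_i}}\le C.
\]
Thus $\E\norm{x_t}^4\le C$ and $\P(\norm{x_t}\ge\log k)\le Ck^{-3}$.

Let $I_t$ be the indicator that step $t$ is idle. Since $\norm K<\log k$, an
idle step requires $\norm{x_i}\ge\log k$ for some $i\in[t-\log k,t]$. Therefore
$\E I_t\le C(1+\log k)k^{-3}\le Ck^{-2}$, and the Cauchy--Schwarz inequality
gives $\E[\norm{x_t}^2I_t]\le C/k$.

Since $w_t$ is independent of $(x_t,u_t)$, we have
$\E|x_{t+1}|^2=\E|Ax_t+Bu_t|^2+J^*$. Take expectations in~\eqref{eq:square} and
average over $t$. The bounded terms $\E|x_t|^2$ telescope, leaving
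\[
J^{\pi(k,K)}-J^*=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}
\E\big[(u_t-K^*x_t)^\top S(u_t-K^*x_t)\big].
\]
Finally,
\[
u_t-K^*x_t=(K-K^*)x_t-I_tKx_t+\sigma_k\zeta_t.
\]
The three terms have second moments at most $C\norm{K-K^*}^2$, $C/k$ and
$pk^{-2\beta}$, respectively, and $1/k\le k^{-2\beta}$.
\end{proof}

\subsubsection{A law of large numbers}

\begin{lemma}\label{lem:lln}
Let $\Phi_j$ be $\F_{j+m}$-measurable random matrices with
$\norm{\Phi_j}_{L^2}=\O(j^\beta\log^2j)$. Then
\[
\frac1k\sum_{j<k}\big(\Phi_j-\E[\Phi_j\mid\F_j]\big)=\C(-\gamma).
\]
\end{lemma}

\begin{proof}
Put $D_j=\Phi_j-\E[\Phi_j\mid\F_j]$ and fix $a>\frac12+\beta=1-\gamma$. Along
each residue class modulo $m$, the terms $(j+1)^{-a}D_j$ are martingale
differences with summable second moments. An $L^2$-bounded martingale converges
almost surely, so $\sum_j(j+1)^{-a}D_j$ converges almost surely. Kronecker's
lemma gives $\sum_{j<k}D_j=o(k^a)$.
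\end{proof}

\subsubsection{Smoothness of the gain}

\begin{lemma}\label{lem:smooth}
As $h\to H$, we have $\norm{\K(h)-K^*}=\O(\norm{h-H})$.
\end{lemma}

\begin{proof}
Near $H$ we have $Z^\dagger=Z^\top(ZZ^\top)^{-1}$, so $(\hat A,\hat B)$ is a
smooth function of $h$. At $h=H$ it equals $(A,B)$, because then
$\chi_{i+1}=A\chi_i+Bv_i$.

Put $F=A+BK^*$. The derivative at $P^*$ of the right side of~\eqref{eq:dare},
as a function of the symmetric matrix $P$, is $\Delta\mapsto F^\top\Delta F$.
Since $\rho(F)<1$, the map $\Delta\mapsto\Delta-F^\top\Delta F$ is invertible.
The implicit function theorem gives a solution of~\eqref{eq:dare} that is
smooth in $(\hat A,\hat B)$ near $(A,B)$. By continuity it is positive definite
and its gain is stabilizing, so it is the solution that defines $\K$. Thus $\K$
is smooth near $H$, with $\K(H)=K^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

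\begin{proof}
Suppose that $\norm{\ut_i}\le U$ for all $i<t$. Unroll~\eqref{eq:loop} and apply
Minkowski's inequality. Since $\sum_i\norm{A^i}<\infty$,
\begin{equation}\label{eq:bounded}
\norm{x_t}_{L^4}\le\norm{A^t}\norm{x_0}_{L^4}
+\sum_{i<t}\norm{A^{t-1-i}}\big(\norm BU+\norm{d_i}_{L^4}\big)\le C(1+U).
\end{equation}
In a run of $\pi_k$ we may take $U=\log^2(k+2)$, whatever the gain. Also
$\norm{u_t}_{L^2}\le U+\sqrt p$. Every expected stage cost is therefore at most
$C\log^4(k+2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:H}}

\begin{proof}
Put $z_j=\sigma_j^{-1}\zeta_j$. For $0\le\tau<m$ and $1\le s<m$, define
\[
Y_{k,\tau}=\frac1k\sum_{j<k}x_{j+\tau+1}z_j^\top,\qquad
G_{k,s}=\frac1k\sum_{j<k}\ut_{j+s}z_j^\top.
\]

\emph{Reduction to a bound on $G$.} Fix $\tau$. By~\eqref{eq:loop},
\[
y_j:=x_{j+\tau+1}-\sum_{t<\tau}H_t\ut_{j+\tau-t}
=A^\tau(Ax_j+B\ut_j)+\sum_{t=0}^{\tau}A^td_{j+\tau-t}.
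\]
The first term on the right is $\F_j$-measurable. Among the noise terms only
$d_j$ is correlated with $z_j$, and $\E[d_jz_j^\top]=B$. Hence
$\E[y_jz_j^\top\mid\F_j]=H_\tau$. Inequality~\eqref{eq:bounded} also applies to
the learning process, and gives
$\norm{y_jz_j^\top}_{L^2}\le\norm{y_j}_{L^4}\norm{z_j}_{L^4}
=\O(j^\beta\log^2j)$. By Lemma~\ref{lem:lln},
\begin{equation}\label{eq:Y}
Y_{k,\tau}=H_\tau+\sum_{t<\tau}H_tG_{k,\tau-t}+\C(-\gamma).
\end{equation}
The estimator~\eqref{eq:estimator} reads
$\Hhat_{k,\tau}=Y_{k-\tau,\tau}-\sum_{t<\tau}\Hhat_{k,t}G_{k-\tau,\tau-t}$.
Substituting~\eqref{eq:Y} gives
\begin{equation}\label{eq:error}
\Hhat_{k,\tau}-H_\tau
=-\sum_{t<\tau}(\Hhat_{k,t}-H_t)G_{k-\tau,\tau-t}+\C(-\gamma).
\end{equation}
By induction on $\tau$, for any $g\ge0$,
\begin{equation}\label{eq:implication}
G_{k,s}=\C(g)\ \text{ for all }s
\quad\Longrightarrow\quad
\Hhat_{k,\tau}-H_\tau=\C(\tau g-\gamma)\ \text{ for all }\tau.
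\end{equation}
It remains to establish the left side with $g=0$.

\medskip
\emph{Case} (a). Let $j\notin\mathcal J$. Then
$\Khat_{j+1},\ldots,\Khat_{j+s}$ are $\F_j$-measurable. By~\eqref{eq:loop} and
the switching rule, $\ut_{j+s}$ is measurable with respect to the
$\sigma$-algebra $\mathcal G$ generated by $\F_j$ and $d_j,\ldots,d_{j+s-1}$.
The pair $(z_j,d_j)$ is jointly Gaussian and independent of $\F_j$ and the
later $d_i$. Gaussian regression therefore gives
\[
\E[z_j\mid\mathcal G]=\E[z_j\mid d_j]
=B^\top(W+\sigma_j^2BB^\top)^{-1}d_j.
\]
The second moment of this vector is at most $\Tr(B^\top W^{-1}B)$, uniformly in
$j$. Conditioning first on $\mathcal G$ and using
$\norm{\ut_{j+s}}\le\log^2(j+m)$, we obtain
\[
\big\|\E[\ut_{j+s}z_j^\top\mid\F_j]\big\|\le C\log^2(j+m).
\]
For $j\in\mathcal J$ the same bound holds with an extra factor $(j+1)^\beta$,
since $\E\norm{z_j}\le\sqrt p\,(j+1)^\beta$. There are $\O(k^{1-\beta})$ such
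indices below $k$. The average of these conditional means over $j<k$ is thus
$\O(\log^2k)$. Lemma~\ref{lem:lln} with $\Phi_j=\ut_{j+s}z_j^\top$ now gives
$G_{k,s}=\C(0)$.

\medskip
\emph{Case} (b). Put $\eta=\gamma-(m-1)\beta=\frac12-m\beta>0$. By Gaussian
tails and the Borel--Cantelli lemma,
$\norm{w_j}+\norm{\zeta_j}=\O(\sqrt{\log j})$ almost surely. Bounding each term
gives $G_{k,s}=\C(\beta)$. Then~\eqref{eq:implication} gives
$\Hhat_k-H=\C(-\eta)$, and so $\Khat_k\to K^*$ by Lemma~\ref{lem:smooth}.

On almost every path, Lemma~\ref{lem:dwell} therefore applies from some time
on and gives $\norm{x_k}=\O(\sqrt{\log k})$. Since the threshold is $\log k$,
there are only finitely many triggers. Hence $\ut_k=\Khat_kx_k$ for all large
$k$.

Now suppose that $G_{k,s}=\C(g)$ for all $s$, where $0\le g\le\beta$.
By~\eqref{eq:implication}, Lemma~\ref{lem:smooth} and $\liminf r(k)/k>0$, we have
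$\Khat_k-K^*=\C((m-1)g-\gamma)$. Write
\begin{equation}\label{eq:bootstrap}
G_{k,s}=K^*Y_{k,s-1}+\frac1k\sum_{j<k}(\ut_{j+s}-K^*x_{j+s})z_j^\top.
\end{equation}
The terms of the last sum are $\C((m-1)g-\gamma+\beta)$. Since $m\ge2$ and
$g\le\beta$, this exponent is at most $g-\eta$. Their average is therefore
$\C(g')$, where $g'=\max\{g-\eta,0\}$. By~\eqref{eq:Y}, $Y_{k,s-1}$ is a bounded
sequence plus a fixed linear expression in $G_{k,1},\ldots,G_{k,s-1}$.
Induction on $s$ gives $G_{k,s}=\C(g')$ for all $s$. Starting from $g=\beta$,
we reach $g=0$ after $\lceil\beta/\eta\rceil$ repetitions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:J}}

\begin{proof}
Fix a path that satisfies~\eqref{eq:rateH}, and fix $\epsilon>0$.
Lemma~\ref{lem:smooth} and $\liminf r(k)/k>0$ give $\Khat_k\to K^*$ and
$\norm{\Khat_k-K^*}=o(k^{-\gamma+\epsilon/2})$. For all large $k$,
Lemma~\ref{lem:cost} then yields
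\[
0\le J^{\pi_k}-J^*\le C\big(\norm{\Khat_k-K^*}^2+k^{-2\beta}\big)
=o\big(k^{-\min(2\beta,2\gamma)+\epsilon}\big).\qedhere
\]
\end{proof}

\section{An illustration of the correlation between feedback and exploration}
\label{sec:gap}

In our notation, \cite[Appendix A.3]{lumo} asserts that $G_{k,s}=\C(-\gamma)$.
The martingale used there has increments $\ut_{j-t}z_j^\top$ with $t\ge0$, in
which the input is chosen before the noise is drawn. The sum to be bounded has
terms $\ut_{j+\tau-t}z_j^\top$ with $\tau-t\ge1$, in which the input is chosen
afterwards.

The assertion itself is false. Take the immediate schedule and $\beta<1/(2m)$,
so that $\beta<\frac14<\gamma$. By case (b) above, the terms of the last sum
in~\eqref{eq:bootstrap} are $\C(\beta-\gamma)$ and tend to zero. Also
$Y_{k,0}\to B$ by~\eqref{eq:Y}. Hence
\[
G_{k,1}\longrightarrow K^*B\qquad\text{almost surely.}
\]
For a scalar plant this limit is $-AB^2P^*/(R+B^2P^*)$, which is nonzero
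whenever $AB\ne0$.

This does not refute the theorems of~\cite{lumo}, for which $G_{k,s}=\C(0)$
would suffice. Under the immediate schedule, however, $\ut_{j+s}$ depends on
$\zeta_j$ through the estimates as well as through $d_j$, so the regression in
case (a) does not apply. Case (b) starts from the termwise bound
$G_{k,s}=\C(\beta)$, which gives consistency through~\eqref{eq:implication}
only when $\beta<1/(2m)$.

\end{document}
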